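\documentclass{article}

\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Rate of Model Collapse by Counting Ancestors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model that is repeatedly refitted to its own samples gradually loses parts of the original data, a phenomenon known as \emph{model collapse}. For discrete distributions, Suresh, Thangaraj and Khandavally bounded from both sides the probability that a symbol survives $k$ rounds of maximum likelihood training. Their proof carries a quadratic error term through an induction and ends with a numerical estimate. We give a short proof that needs neither. A symbol is forgotten exactly when no ancestor of the current samples carries it, and two uses of Jensen's inequality then give the difficult direction. The resulting bound is also stronger: it determines the expected number of surviving symbols to within one, for every alphabet, sample size and number of rounds. We include brief proofs of the same authors' rates for Poisson, Gaussian and Gaussian mixture models.
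\end{abstract}

\section{Introduction}

Text and images produced by generative models end up in the corpora on which later models are trained. \citet{shumailov2024} observed that this feedback erases the tails of the data distribution. \citet{suresh2024} then quantified the speed of the loss for several basic families of distributions, when each model sees only the output of its predecessor. In this note, we ask \emph{is there a simple reason for their rates?}

The procedure is as follows. Let $P_\theta$ be a parametric family, and let $\widehat\theta$ be an estimator that uses $n$ samples. Starting from a parameter $\Theta_0=\theta_0$ fitted to the original data, repeat for $k=1,2,\ldots$:
\begin{equation}
\begin{aligned}
X_{k,1},\ldots,X_{k,n}&\sim\text{iid }P_{\Theta_{k-1}}&&\text{(sample)},\\
\Theta_k&=\widehat\theta(X_{k,1},\ldots,X_{k,n})&&\text{(train)}.
\end{aligned}
\label{eq:recursion}
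\end{equation}
For a discrete distribution, the maximum likelihood (ML) estimate is the empirical distribution. So, each new sample is a copy of a uniformly chosen sample of the previous round, which we call its parent. The original proof follows the number of copies of a symbol. We follow the number of ancestors of the final dataset, and it turns out that a bound on its mean is all that is needed.

\subsection{Our contributions}
Our subject is the main theorem of \citet[Theorem 1]{suresh2024}, which gives the rate at which one symbol is forgotten.
\begin{itemize}
\item We prove every assertion of that theorem, with better constants (Theorem~\ref{thm:bernoulli}). The difficult direction uses only Jensen's inequality and $1+x\le e^x$. The key step is to set one ancestor aside. The remaining ancestors, as a fraction of $n-1$, then satisfy the Poisson recursion as an inequality \emph{with no error term}.
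\item As a consequence, the Poisson formula for the expected number of surviving symbols is off by at most one (Corollary~\ref{cor:uniq}).
\item For completeness, we prove the other three theorems of that paper in a few lines each (Theorems~\ref{thm:poisson}--\ref{thm:gmm}). They are not used in the proof of Theorem~\ref{thm:bernoulli}.
\end{itemize}

\subsection{Related works}
The closest work is \citet{suresh2024}, which contains the only earlier proof of the theorem that we know. For the easy direction, the lower bound on survival, we keep their argument and write it with conditional expectations. It is the usual iteration of generating functions for branching processes \citep{athreya1972}. Our contribution is the other direction.

The discrete process is the neutral Wright--Fisher model of population genetics, as noted in the context of model collapse by \citet{riis2026} and \citet{gilestro2026}, among others. Tracing ancestors backwards is classical for that model \citep{kingman1982}, and so is the duality between type frequencies and ancestor counts \citep{mohle1999}. We derive the one instance of this duality that we use, and claim no novelty for it. What we add is the bound on the mean in Lemma~\ref{lem:ancestors}, which we have not seen in this form, and the observation that it implies the theorem. Appendix~\ref{app:related} has further references.

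Section~\ref{sec:setting} fixes notation, Sections~\ref{sec:standard} and~\ref{sec:applications} state the results, and the appendices contain the proofs. The complete proof of the main theorem is in Appendix~\ref{app:discrete}.

\section{Problem setting}
\label{sec:setting}

Throughout, the initial parameter in \eqref{eq:recursion} is fixed, $n\ge1$ is the number of samples per round, $k\ge1$ is the number of rounds, and $[n]=\{1,\ldots,n\}$. In the discrete models, the rate of collapse is measured by the probability that a parameter is still nonzero after round $k$. In the Gaussian models, it is measured by the probability that the standard deviation exceeds a given $\epsilon>0$.

The discrete rates are expressed through the increasing, concave function $g$ and its iterates:
\begin{equation*}
g(x)=1-e^{-x},\qquad g_0=\infty,\qquad g_{k}=g(g_{k-1}).
\end{equation*}
In particular, $g_1=1$.

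\section{Standard recursive training processes}
\label{sec:standard}

\subsection{Bernoulli model}
For Bernoulli$(p)$ samples, the ML estimate is the sample mean. The process $\{P_k\}$ starts at $P_0=p_0\in[0,1]$ and evolves as
\[
nP_k\sim\text{Binomial}(n,P_{k-1}).
\]
Statements (a)--(d) below make up \citet[Theorem 1]{suresh2024}.

\begin{theorem}
\label{thm:bernoulli}
The Bernoulli process satisfies
\begin{equation}
\label{eq:main}
(1-p_0-np_0^2g_k)\,e^{-np_0g_k}\ \le\ (1-p_0)^{1+(n-1)g_k}\ \le\ \Pr(P_k=0)\ \le\ e^{-np_0g_k},
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $g_k\in[1/k,3/k]$.
\item[(b)] $1-e^{-np_0g_k}\le\Pr(P_k\ne0)\le1-(1-3np_0^2-3kp_0)\,e^{-np_0g_k}$.
\item[(c)] If $p_0\le\min\left(\frac1{6k},\frac1{\sqrt{6n}}\right)$, then $\Pr(P_k\ne0)\le1-\frac12e^{-np_0g_k}$.
\item[(d)] The same bounds hold for $\Pr(P_k\ne1)$, with $1-p_0$ in place of $p_0$.
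\end{enumerate}
\end{theorem}

The content lies in the middle inequality of \eqref{eq:main}. On average, the samples of round $k$ descend from at most $1+(n-1)g_k$ samples of round $1$, and each of these is $0$ independently with probability $1-p_0$. The inequality is an equality at $k=1$ and in the limit $k\to\infty$.

\medskip
\noindent\textbf{Comparison with \citet{suresh2024}:} The original proof of the upper bound in (b) propagates the function
\[
i\ \longmapsto\ e^{-ig_j}\Big(1-\frac{i^2+ji}{n}\sum_{m=1}^jg_m^2\Big)
\]
through the binomial transition probabilities. Each step needs a Poisson approximation with an error estimate, together with two moments of an exponentially tilted binomial. The accumulated error is then controlled by a numerical bound on $\sum_mg_m^2$. None of these steps occurs here. Our induction is the single line $\EE[B_{j+1}]\le g(\EE[B_j])$ for a normalized ancestor count $B_j$.

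Since no error accumulates, the prefactor in \eqref{eq:main} does not deteriorate as $k$ grows, while the upper bound in (b) is vacuous once $3kp_0\ge1$. This also matters for (c), which does not follow by substitution in (b): the prefactor in (b) vanishes at $p_0=1/(6k)=1/\sqrt{6n}$. From \eqref{eq:main} we get (c) directly, even with $2/3$ in place of $1/2$.

\subsection{Poisson model}
For Poisson$(\lambda)$ samples, the ML estimate is again the sample mean. The process $\{\Lambda_k\}$ starts at $\Lambda_0=\lambda_0$ and evolves as $n\Lambda_k\sim\text{Poisson}(n\Lambda_{k-1})$. Here the last inequality of \eqref{eq:main} becomes an equality.

\begin{theorem}[{\citealp[Theorem 2]{suresh2024}}]
\label{thm:poisson}
The Poisson process satisfies
\[
\Pr(\Lambda_k\ne0)=1-e^{-n\lambda_0g_k}\in\big[1-e^{-n\lambda_0/k},\,1-e^{-3n\lambda_0/k}\big],
\]
and $\Lambda_k\to0$ almost surely.
\end{theorem}

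\subsection{Gaussian model}
For $N(\mu,\sigma^2)$ samples, we use the sample mean and the unbiased sample variance. The fitted standard deviation starts at $\Sigma_0=\sigma_0$ and evolves as $\Sigma_k^2\sim\Sigma_{k-1}^2\,\chi^2_{n-1}/(n-1)$. The next result slightly sharpens \citet[Theorem 3]{suresh2024}.

\begin{theorem}
\label{thm:gaussian}
For $n\ge2$, the Gaussian process satisfies
\[
\Pr(\Sigma_k>\epsilon)\le\frac{\sigma_0}{\epsilon}\Big(1-\frac1{4n-2}\Big)^k\le\frac{\sigma_0}{\epsilon}\exp\Big\{-\frac{k}{4n-1}\Big\},
\]
and $\Sigma_k\to0$ almost surely.
\end{theorem}

As in the original proof, we apply Markov's inequality to $\Sigma_k$. That proof bounds $\EE[\Sigma_k]$ by the Gamma function inequality of \citet{gurland1956}. In Appendix~\ref{app:gaussian}, we use the non-negativity of a fourth power instead.

\section{Applications}
\label{sec:applications}

\subsection{Discrete distributions}
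Let $\theta_0=(\theta_{0,1},\ldots,\theta_{0,m})$ be a probability mass function on $[m]$, and let $\Theta_k$ be the empirical distribution of round $k$. Each coordinate $\{\Theta_{k,i}\}$ is a Bernoulli process, so Theorem~\ref{thm:bernoulli} controls the number $\mathrm{uniq}_k$ of symbols $i$ with $\Theta_{k,i}\ne0$.

\begin{corollary}
\label{cor:uniq}
For all $m$, $n$, $k$ and $\theta_0$,
\[
0\le\EE[\mathrm{uniq}_k]-\sum_{i=1}^m\big(1-e^{-n\theta_{0,i}g_k}\big)\le1.
\]
\end{corollary}

The lower bound is from \citet[Corollary 1]{suresh2024}, and the upper bound explains why it matches their unigram simulations so closely. The constant $1$ cannot be reduced, because $\mathrm{uniq}_k\ge1$ while the sum tends to $0$ as $k\to\infty$.

\subsection{Gaussian mixture model (GMM)}
For samples $x_1,\ldots,x_n$ from $\frac12N(-\mu,\sigma^2)+\frac12N(\mu,\sigma^2)$ with $\mu\ge0$, \citet[Algorithm 1]{suresh2024} use the following approximate ML estimator. Define $\kappa$ by $\log(1+\kappa)=\frac1{2n(4n-1)}$, and put
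\[
u=\Big(\frac1n\sum_{i=1}^n|x_i|\Big)^2,\qquad v=\frac1n\sum_{i=1}^nx_i^2,\qquad
a=\begin{cases}50&v\le(1+\kappa)u,\\[3pt]\dfrac{2(1+\kappa)v}{v-(1+\kappa)u}&\text{otherwise.}\end{cases}
\]
Both estimates are $0$ if $v=0$. For $v>0$, they are
\begin{equation}
\label{eq:estimator}
\widehat\sigma^2=\begin{cases}\dfrac{av(v-u)}{au+2v}&(a-2)v\le2au,\\[6pt]v&\text{otherwise,}\end{cases}
\qquad\widehat\mu=\sqrt{v-\widehat\sigma^2}.
\end{equation}
Let $\Sigma_k$ be the value of $\widehat\sigma$ in round $k$, with $\Sigma_0=\sigma_0$.

\begin{theorem}[{\citealp[Theorem 4]{suresh2024}}]
\label{thm:gmm}
The GMM process with the estimator \eqref{eq:estimator} satisfies
\[
\Pr(\Sigma_k>\epsilon)\le\frac{\sigma_0}{\epsilon}\exp\Big\{-\frac{k}{4n}\Big\},
\]
and $\Sigma_k\to0$ almost surely.
\end{theorem}

The proof in Appendix~\ref{app:gmm} does not pass through the Gaussian process. The bias factor $1-1/n$ of the empirical variance already gives the rate.

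\section{Discussion}
We derived the rate at which a symbol is forgotten from one bound on the mean number of ancestors. The bound does not depend on the symbol or on its initial frequency. The argument does rely on each new sample being an exact copy of an old one. It would be interesting to find a substitute for smoothed estimators and for models with context, where a sample has no single parent.

\appendix

\section{Related work}
\label{app:related}
\citet{seddik2024} bounded the probability that the discrete process has collapsed to a single symbol. \citet{chumley2016} studied fixation in a Wright--Fisher model with selection by coupling it to a branching process.

The number of ancestors is the image size of a composition of independent random maps. The time for this size to reach one was studied by \citet{dalal2002} and \citet{mcsweeney2008}, and the occupancy formula for its one-step mean is standard in that literature. \citet{zubkov2018} gave two-sided bounds on the mean image size of an $s$-element subset after $k$ maps, which match asymptotically when $sk=o(n)$. For the iterates of a single random map, the asymptotic mean image size $ng_k$ at fixed $k$ appears in \citet{flajolet1990}.

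\section{Analysis for discrete and Poisson distributions}
\label{app:discrete}

Taking $y=x/(1-x)$ in $1+y\le e^y$ gives
\begin{equation}
\label{eq:exp}
1-x\ge e^{-x/(1-x)}\qquad(0\le x<1).
\end{equation}
We need two lemmas. The first gives the size of $g_k$, and the second counts ancestors.

\begin{lemma}
\label{lem:g}
For $k\ge1$, we have $1/k\le g_k\le2/(k+1)$.
\end{lemma}
\begin{proof}
For $x>0$, we have $1/g(x)=1+1/(e^x-1)=\frac12+\frac12\coth(x/2)$. Since $e^x-1\ge x$ and $\tanh(x/2)\le x/2$, it follows that $\frac12\le1/g(x)-1/x\le1$. Summing over $x=g_1,\ldots,g_{k-1}$ gives $(k+1)/2\le1/g_k\le k$.
\end{proof}

\begin{lemma}
\label{lem:ancestors}
Let $F_1,F_2,\ldots$ be independent, uniformly random maps from $[n]$ to $[n]$. Put $I_1=[n]$ and $I_{j+1}=F_j(I_j)$. Then $\EE|I_k|\le1+(n-1)g_k$.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, let $B_j=(|I_j|-1)/(n-1)$. Condition on $I_j$ and on the image under $F_j$ of its smallest element. Each of the other $n-1$ points of $[n]$ is missed by the images of the remaining $|I_j|-1$ elements with probability
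\[
(1-1/n)^{|I_j|-1}\ge e^{-B_j},
\]
by \eqref{eq:exp} with $x=1/n$. The fraction of these $n-1$ points that are hit is $B_{j+1}$. So, by concavity of $g$,
\[
\EE[B_{j+1}]\le\EE[g(B_j)]\le g(\EE[B_j]).
\]
Since $B_1=1=g_1$ and $g$ is increasing, $\EE[B_k]\le g_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernoulli}]
Write $p=p_0$ and $y=npg_k$. We prove the three inequalities of \eqref{eq:main} from right to left. They are trivial for $p=1$, so let $p<1$.

\emph{Third inequality.} For $t\in[0,\infty]$, with the convention $\infty\cdot0=0$, the binomial generating function gives
\begin{equation}
\label{eq:laplace}
\EE\big[e^{-tnP_j}\,\big|\,P_{j-1}\big]=\big(1-g(t)P_{j-1}\big)^n\le e^{-g(t)nP_{j-1}}.
\end{equation}
Hence $\Pr(P_k=0)=\EE[e^{-g_0nP_k}]\le\EE[e^{-g_1nP_{k-1}}]\le\cdots\le e^{-g_knp}$.

\emph{Second inequality.} Let $X_{1,1},\ldots,X_{1,n}$ be iid Bernoulli$(p)$, independent of the maps in Lemma~\ref{lem:ancestors}. For $1\le j<k$, set $X_{j+1,i}=X_{j,F_{k-j}(i)}$. Given the first $j$ rounds, these samples are iid Bernoulli$(P_j)$, so this constructs the process up to round $k$. The samples of round $k$ are copies of exactly those $X_{1,i}$ with $i\in I_k$, and $I_k$ is independent of round $1$. Since $s\mapsto(1-p)^s$ is convex and non-increasing, Jensen's inequality and Lemma~\ref{lem:ancestors} give
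\[
\Pr(P_k=0)=\EE\big[(1-p)^{|I_k|}\big]\ge(1-p)^{\EE|I_k|}\ge(1-p)^{1+(n-1)g_k}.
\]

\emph{First inequality.} By \eqref{eq:exp} with $x=p$, and then $e^{-z}\ge1-z$,
\[
(1-p)^{1+(n-1)g_k}\ge(1-p)\,e^{-y/(1-p)}=(1-p)\,e^{-py/(1-p)}e^{-y}\ge(1-p-py)\,e^{-y}.
\]

Finally, Lemma~\ref{lem:g} gives (a). As $g_k\le1$, the prefactor in \eqref{eq:main} is at least $1-p-np^2$. This is at least $1-3kp-3np^2$, which gives (b). Under the hypothesis of (c), it is at least $1-\frac16-\frac16>\frac12$. Part (d) holds because $\{1-P_k\}$ is the Bernoulli process started at $1-p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniq}]
In the notation above, \eqref{eq:main} gives
\[
0\le\Pr(P_k\ne0)-(1-e^{-y})\le p(1+y)e^{-y}\le p.
\]
Apply this with $p=\theta_{0,i}$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The Poisson generating function gives $\EE[e^{-tn\Lambda_j}\mid\Lambda_{j-1}]=e^{-g(t)n\Lambda_{j-1}}$. Iterating as after \eqref{eq:laplace}, we get $\Pr(\Lambda_k=0)=e^{-n\lambda_0g_k}$, and Lemma~\ref{lem:g} gives the stated interval. This probability tends to $1$ and the state $0$ is absorbing, so $\Lambda_k\to0$ almost surely.
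\end{proof}

\section{Gaussian recursive training: Proof of Theorem~\ref{thm:gaussian}}
\label{app:gaussian}
Let $d=n-1$ and $W=\sqrt{\chi^2_d/d}$, so that $\EE[\Sigma_k]=\sigma_0(\EE[W])^k$. The density of $W$ on $(0,\infty)$ is proportional to $w^{d-1}e^{-dw^2/2}$. Integration by parts gives $\EE[W^{r+2}]=(1+r/d)\,\EE[W^r]$ for $r\ge0$. Using this for $r=0,1,2$,
\[
0\le\EE\big[(W-1)^4\big]=8+\frac2d-\Big(8+\frac4d\Big)\EE[W].
\]
Hence $\EE[W]\le1-\frac1{4d+2}=1-\frac1{4n-2}$, and Markov's inequality gives the bound. The bound is summable in $k$ for every $\epsilon>0$, so $\Sigma_k\to0$ almost surely by the Borel--Cantelli lemma. \qed

\section{Gaussian mixture models: Proof of Theorem~\ref{thm:gmm}}
\label{app:gmm}
We first verify the property for which \citet{suresh2024} designed the estimator, namely $\widehat\sigma^2\le(1+\kappa)(v-u)$. It is trivial for $v=0$. For $v>0$, let $c=av/(au+2v)$. The condition $(a-2)v\le2au$ in \eqref{eq:estimator} is equivalent to $c(v-u)\le v$, so $\widehat\sigma^2=\min\{c(v-u),v\}$. In both cases of the definition of $a$, we have $1/c=u/v+2/a\ge1/(1+\kappa)$, and the property follows.

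Now $v-u$ is the empirical variance of the $|x_i|$, which are iid copies of $|\mu+\sigma Z|$ with $Z\sim N(0,1)$. Also, $\mathrm{Var}\,|\mu+\sigma Z|\le\EE[(|\mu+\sigma Z|-\mu)^2]\le\sigma^2$. As $\log(1+\kappa)\le\frac1{2n}$,
\[
\EE[\widehat\sigma^2]\le(1+\kappa)\Big(1-\frac1n\Big)\sigma^2\le e^{-1/(2n)}\sigma^2.
\]
Applying this conditionally in each round gives $\EE[\Sigma_k]\le\sqrt{\EE[\Sigma_k^2]}\le\sigma_0e^{-k/(4n)}$. The theorem follows from Markov's inequality and the Borel--Cantelli lemma. \qed

\end{document}
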